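# A Short Proof of the Regret Bound for Allocating Divisible Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Li (2023) study a bandit problem in which an arm that receives a share $A$ of a renewable resource returns $A\mu+A^b\xi$, where $\xi$ is sub-Gaussian. Their main theorem states that, for $1/2\le b<1$, successive elimination has regret $O(K^{1-b}\sqrt T\log T)$ with $K$ arms and $T$ periods. We give a self-contained proof of about one page, with the same leading constant. A one-step recursion replaces their concentration inequality for monotone weights. Their optimization over elimination times is replaced by the fact that the $k$-th longest-lived arm never receives more than $1/k$. The proof also covers $b=1$, and it permits narrower confidence intervals that save a factor $\sqrt{\log T}$.

**Keywords:** divisible resources, successive elimination, gap-independent regret, self-normalized sums

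## 1. Introduction

We begin with three situations in which the noise of an observation depends on the resource spent on it.

**Example 1 (Web Traffic).** A retailer splits each day's visitors among several page designs. Visitors act independently, so the revenue from a share $A$ of the traffic fluctuates on the scale $A^{1/2}$.

**Example 2 (Fund Management).** A manager splits a fixed budget among several assets every week. All dollars in one asset earn the same return, so the profit from a share $A$ fluctuates on the scale $A$.

**Example 3 (Crop Selection).** A farmer splits a field among several crops every season. Neighboring plots have partly correlated yields, which suggests an intermediate scale $A^b$.

The model of Chen and Li (2023) contains all three. For $1/2\le b<1$, they bound the regret of successive elimination (SE) by $O(K^{1-b}\sqrt T\log T)$, which matches their lower bound up to the logarithm. Their proof rests on two tools. One is a concentration inequality that holds simultaneously for all monotone weight sequences. The other is an inequality for the $K$ elimination times. This paper shows that the theorem needs neither.

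First, the weights that matter are *predictable*: each share is fixed before its noise is drawn. The normalized estimation error therefore evolves as $Z_t=cZ_{t-1}+d\eta_t$, where $\eta_t$ is fresh noise and $c,d$ are known in advance, with $c^2+d^2=1$. Each period then adds at most $e^{\theta^2}$ to $\mathbb E e^{\theta Z_t}$, and Markov's inequality supplies all the concentration we need.

Second, the elimination times matter only through their order. Once the arms are ranked by lifetime, the usual Cauchy–Schwarz step for bandits produces the factor $K^{1-b}$. Table 1 compares the two proofs.

**Table 1: Summary of the two proofs**

| | Chen and Li (2023) | This paper |
|---|---|---|
| Weights controlled | all monotone sequences | the realized sequence |
| Concentration | tail sums, matrix factorization, Schur complement | one-step recursion |
| Sum over arms | expansion in elimination times, auxiliary telescoping sequence | arm $k$ receives at most $1/k$ |
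| Confidence multiplier allowed | $\sigma\sqrt{12\log t\log T}$ | any value from $\sigma\sqrt{8\log T}$ up |
| Range of $b$ | $[1/2,1)$ | $[1/2,1]$ |

### 1.1 Related Work

The model, the algorithm and the rate $K^{1-b}\sqrt T$ are due to Chen and Li (2023). Their lower bounds and their gap-dependent upper bound do not use the two tools above, and we do not revisit them. We know of no later proof of their gap-independent upper bound. Other reward models for divisible resources are studied by Lattimore et al. (2014) and Dagan and Crammer (2018).

For ordinary bandits, SE is analyzed by Even-Dar et al. (2006) and in Chapter 1 of Slivkins (2019). Like Chen and Li, we follow the standard outline: define a good event, bound the gaps of the surviving arms, and apply Cauchy–Schwarz.

Sums with predictable weights belong to the theory of self-normalized martingales (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011). The result closest to our Proposition 2 is due to Chen, Qian, Rakhlin and Zhivotovskiy (2026). For Rademacher noise and arbitrary predictable weights, they prove $\mathbb E e^{Z_t^2/4}\le\sqrt e\,t$, which gives the same tail up to a constant factor. We therefore claim no novelty for the form of the inequality. We prove the sub-Gaussian version directly, by a drift argument for an exponential moment in the spirit of Hajek (1982).

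## 2. Problem Formulation

There are $K\ge2$ arms and $T\ge K$ periods. In period $t$, the decision maker chooses shares $A_{ti}\ge0$ with $\sum_{i=1}^K A_{ti}=1$ and observes
$$Y_{ti}=A_{ti}\mu_i+A_{ti}^b\,\xi_{ti},\qquad i\in[K].$$
The means $\mu_i$ are unknown, while $b\in[1/2,1]$ and $\sigma>0$ are known. The noises $\xi_{ti}$, for $t\in[T]$ and $i\in[K]$, are independent and $\sigma$-sub-Gaussian. That is, $\mathbb E e^{\lambda\xi_{ti}}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Logarithms are natural.

**Policy.** The shares in period $t$ are functions of the earlier observations. They are thus measurable with respect to $\mathcal F_{t-1}$, the $\sigma$-field generated by all noises of periods $1,\dots,t-1$. We write
$$S_{ti}=\sum_{s=1}^tA_{si},\qquad V_{ti}=\sum_{s=1}^tA_{si}^{2b},$$
with $S_{0i}=V_{0i}=0$. Note that $\sum_iS_{Ti}=T$.

**Regret.** Fix an arm $i^*$ with the largest mean. Let $\Delta_i=\mu_{i^*}-\mu_i$ and $\Delta_{\max}=\max_i\Delta_i$. The regret is
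$$R(T)=\mathbb E\sum_{i=1}^K\Delta_iS_{Ti}.$$
As in Chen and Li (2023), the $O(\cdot)$ notation treats $b$, $\sigma$ and $\Delta_{\max}$ as constants.

## 3. Gap-independent Regret Bound

### 3.1 Algorithm and Main Theorem

We state the algorithm of Chen and Li with general deterministic confidence multipliers $\beta_1,\dots,\beta_T$.

> **Algorithm 1 (Successive elimination).** Start with the active set $D=[K]$. For $t=1,\dots,T$:
>
> 1. Give the share $1/|D|$ to every arm in $D$, and nothing to the others.
> 2. For $i\in D$, compute $\hat\mu_{ti}=\sum_{s\le t}Y_{si}/S_{ti}$ and $CI(t,i)=\beta_t\sqrt{V_{ti}}/S_{ti}$.
> 3. Remove from $D$ every $i$ with $\hat\mu_{ti}+CI(t,i)<\max_{j\in D}\big(\hat\mu_{tj}-CI(t,j)\big)$.

**Theorem 1.** *Suppose that $\sigma\sqrt{8\log T}\le\beta_t\le\beta$ for all $t\in[T]$, and let $\Lambda=\sum_{k=2}^Kk^{1-2b}$. Then Algorithm 1 satisfies*
$$R(T)\le4\beta\sqrt{\Lambda T}+4\beta K^{1-b}\log K+2\Delta_{\max}.$$

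**Recovering the Bound of Chen and Li.** Their multipliers are $\beta_t=\sigma\sqrt{12\log t\log T}$. We use these for $t\ge2$ and set $\beta_1=\beta_2$ (see Remark 1). Since $12\log2>8$, Theorem 1 applies with $\beta=2\sqrt3\,\sigma\log T$. For $b<1$, we have $\Lambda\le\int_1^Kx^{1-2b}\,dx\le K^{2-2b}/(2-2b)$, and so
$$R(T)\le4\sqrt{\frac6{1-b}}\;\sigma K^{1-b}\sqrt T\log T+8\sqrt3\,\sigma K^{1-b}\log K\log T+2\Delta_{\max}.$$
Because $\log K\le\sqrt T$, this is $O(K^{1-b}\sqrt T\log T)$ for all $T\ge K$, which is their theorem. The leading term, including its constant, is the one in their proof. The second term pays for the period in which an arm is eliminated, which their proof does not treat separately.

**Narrower Intervals.** The choice $\beta_t=\sigma\sqrt{8\log T}$ gives regret $O(K^{1-b}\sqrt{T\log T})$ for $b<1$. For $b=1$, we have $\Lambda\le\log K$, and the same choice gives $O(\sqrt{T\log K\log T})$.

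**Remark 1 (The First Period).** Read literally, the formula of Chen and Li gives $\beta_1=0$, and any proof must correct this. Take $K=2$, $(\mu_1,\mu_2)=(1,0)$ and standard normal noise. If $\beta_1=0$, the better arm is eliminated in period one whenever $\xi_{12}-\xi_{11}>2^{b-1}$. The probability of this event is positive and does not depend on $T$, so the regret is linear. Setting $\beta_1=\beta_2$ is our only change to their algorithm.

### 3.2 Analysis of Theorem 1

We describe the two ingredients here. The complete proofs are in Appendix A and use no outside results.

**Concentration for Predictable Weights.** The only probabilistic tool is the following inequality.

**Proposition 2.** *Let $(\mathcal F_t)_{t\ge0}$ be a filtration. For each $t\ge1$, let $\eta_t$ be $1$-sub-Gaussian, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$. Let $w_t$ be real and $\mathcal F_{t-1}$-measurable, with $w_1>0$. Then for all $t\ge1$ and $\theta>0$,*
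$$Z_t=\frac{\sum_{s=1}^tw_s\eta_s}{\sqrt{\sum_{s=1}^tw_s^2}}\qquad\text{satisfies}\qquad\mathbb P(Z_t\ge2\theta)\le t\,e^{-\theta^2}.$$

The idea is that a new weight adds noise to the numerator but also enlarges the denominator. When $Z_{t-1}\ge\theta$, the second effect dominates, and $e^{\theta Z_t}$ does not increase in conditional expectation. When $Z_{t-1}<\theta$, that conditional expectation is at most $e^{\theta^2}$.

**Remark 2 (The Method of Mixtures).** The self-normalized inequality of Abbasi-Yadkori et al. (2011) could also be used here, and it would give the same rates. Its proof builds a family of supermartingales, integrates them against a Gaussian density and applies a stopping argument. One must then choose a regularizer and bound the range of $V_{ti}$. Proposition 2 needs none of these steps. It pays a factor $t$ instead, which the confidence intervals absorb.

**Ranking the Arms by Lifetime.** We apply Proposition 2 to the difference between the noises of arm $i$ and arm $i^*$. With high probability, $i^*$ is never eliminated, and every arm that survives period $t$ satisfies $\Delta_iS_{ti}\le4\beta\sqrt{V_{ti}}$. Now number the arms from the longest-lived to the shortest-lived. Arm $k$ always shares the resource with at least $k-1$ others, so $V_{Tk}\le k^{1-2b}S_{Tk}$. Since the $S_{Tk}$ sum to $T$, Cauchy–Schwarz gives $\sum_{k\ge2}\sqrt{V_{Tk}}\le\sqrt{\Lambda T}$.

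**Remark 3 (Monotone Weights).** We do not need the uniform inequality of Chen and Li, but its matrix argument can also be removed. Let $\xi_1,\dots,\xi_t$ be independent and $\sigma$-sub-Gaussian, and let $\epsilon>0$. As they observe, with probability at least $1-te^{-\epsilon^2/(2\sigma^2)}$, every tail sum $f_s=\xi_s+\dots+\xi_t$ is at most $\epsilon\sqrt{t-s+1}$. On this event, for all $0=a_0\le a_1\le\dots\le a_t$,
$$\sum_{s=1}^ta_s\xi_s=\sum_{s=1}^t(a_s-a_{s-1})f_s\le\epsilon\sum_{s=1}^ta_s\big(\sqrt{t-s+1}-\sqrt{t-s}\big)\le\epsilon\|a\|_2\sqrt{\frac{5+\log t}4}.$$
The middle step inserts the bounds on $f_s$ and sums by parts again. The last step uses Cauchy–Schwarz and their estimate $(\sqrt m-\sqrt{m-1})^2\le1/(4(m-1))$ for $m\ge2$. For $t\ge3$, the right side is at most $\epsilon\|a\|_2\sqrt{(3/2)\log t}$, which is the bound used in their regret analysis.

## 4. Conclusion

The gap-independent bound for divisible resources follows from two facts: the shares are chosen before the noise is drawn, and the $k$-th longest-lived arm receives at most $1/k$. Proposition 2 does not require monotone shares. It may therefore also be useful for policies, such as optimistic ones, that move resource back and forth between arms.

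## Appendix A. Proofs in Section 3

**Proof of Proposition 2.** Let $W_t=\sum_{s\le t}w_s^2$. For $t\ge2$, we have $Z_t=cZ_{t-1}+d\eta_t$, where $c=\sqrt{W_{t-1}/W_t}\in[0,1]$ and $d=w_t/\sqrt{W_t}$ are $\mathcal F_{t-1}$-measurable. Since $d^2/2=(1-c^2)/2\le1-c$, sub-Gaussianity gives
$$\mathbb E\big[e^{\theta Z_t}\mid\mathcal F_{t-1}\big]\le e^{c\,\theta Z_{t-1}+(1-c)\,\theta^2}\le e^{\theta Z_{t-1}}+e^{\theta^2}.$$
The last step holds because a convex combination of two numbers is at most the larger one. Also $\mathbb Ee^{\theta Z_1}=\mathbb Ee^{\theta\eta_1}\le e^{\theta^2}$. By induction $\mathbb Ee^{\theta Z_t}\le te^{\theta^2}$, and Markov's inequality gives $\mathbb P(Z_t\ge2\theta)\le te^{\theta^2-2\theta^2}$. ∎

**Proof of Theorem 1.**

**Step one: the good event.** For $i\ne i^*$, let $N_{ti}=\sum_{s\le t}A_{si}^b(\xi_{si}-\xi_{si^*})$, and define
$$G=\big\{N_{ti}\le2\beta_t\sqrt{V_{ti}}\ \text{ for all }t\in[T]\text{ and }i\ne i^*\big\}.$$
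Apply Proposition 2 with $w_s=A_{si}^b$, $\eta_s=(\xi_{si}-\xi_{si^*})/(\sqrt2\sigma)$ and $\theta=2\sqrt{\log T}$. Since $\beta_t\ge\sqrt2\sigma\theta$, each inequality in $G$ fails with probability at most $tT^{-4}\le T^{-3}$. There are fewer than $T^2$ of them, so $\mathbb P(G^c)\le1/T$. As $\sum_i\Delta_iS_{Ti}\le T\Delta_{\max}$ always holds, $G^c$ contributes at most $\Delta_{\max}$ to the regret. From now on, fix an outcome in $G$.

**Step two: the gaps of surviving arms.** All arms active in period $t$ have received the same shares so far. Hence an active arm $i$ is eliminated exactly when another active arm's estimate exceeds its own by more than $2\beta_t\sqrt{V_{ti}}/S_{ti}$. If $i^*$ and $i\ne i^*$ are both active in period $t$, then
$$\hat\mu_{ti}-\hat\mu_{ti^*}=\frac{N_{ti}}{S_{ti}}-\Delta_i\le\frac{2\beta_t\sqrt{V_{ti}}}{S_{ti}}-\Delta_i.$$
Thus $i^*$ is never eliminated. Moreover, if $i$ survives the test in period $t$, the left side is at least $-2\beta_t\sqrt{V_{ti}}/S_{ti}$, and so
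$$\Delta_iS_{ti}\le4\beta\sqrt{V_{ti}}.\tag{A1}$$
This inequality also holds trivially for $t=0$.

**Step three: the sum over arms.** Let $\tau_i$ be the last period in which arm $i$ receives a positive share. Relabel the arms so that $i^*=1$ and $\tau_1\ge\tau_2\ge\dots\ge\tau_K$. Whenever arm $k$ is active, so are arms $1,\dots,k$. Therefore $A_{sk}\le1/k$ for all $s$. Since $2b\ge1$, this gives $V_{tk}\le k^{1-2b}S_{Tk}$ for all $t\le T$. By (A1) at $t=\tau_k-1$, Cauchy–Schwarz and $\sum_kS_{Tk}=T$,
$$\sum_{k=2}^K\Delta_kS_{\tau_k-1,k}\le4\beta\sum_{k=2}^K\sqrt{k^{1-2b}S_{Tk}}\le4\beta\sqrt{\Lambda T}.\tag{A2}$$

It remains to count the last period of each arm $k\ge2$. If $\tau_k=1$, that period costs at most $\Delta_{\max}/K$. Otherwise, (A1) at $t=1$ gives $\Delta_k\le4\beta K^{1-b}$, so it costs at most $4\beta K^{1-b}/k$. Hence
$$\sum_{k=2}^K\Delta_kA_{\tau_k,k}\le\Delta_{\max}+4\beta K^{1-b}\log K.\tag{A3}$$
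Since $S_{Tk}=S_{\tau_k-1,k}+A_{\tau_k,k}$, adding (A2), (A3) and the contribution of $G^c$ proves the theorem. ∎
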